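\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\GLS}{GL\text{-}S}
\newcommand{\CBS}{CB\text{-}S}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Colonel Blotto Games with Scouts: What a Hard Budget Gives Away}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add scouts to the Colonel Blotto game on $n$ equally valuable fields. Red divides exactly $nR$ resources, each field is revealed independently with probability $u\in(0,1)$, and Blue then divides $nB$ resources. Without scouts, this game has exactly the value of its General Lotto relaxation once $n$ is large. We show that scouts destroy this equivalence. If $B/R>u$, Blue wins order $\sqrt n$ more fields than the relaxation predicts, because Red's budget tells him something about the fields he has not seen. If moreover Red's allocation per field is capped at $o(\sqrt n)$, above the range of her Lotto strategy, the gain is $(c+o(1))\sqrt n$ for an explicit constant $c$. The scale $\sqrt n$ is sharp: with a cap of that order, or no cap, Red does strictly better by occasionally wasting order $\sqrt n$ resources on one field. If $B/R\le u$, Blue gains nothing and loses at most $O(n^{1/3})$ fields.
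\end{abstract}

\section{Introduction}
In the Colonel Blotto game \cite{borel}, two players divide fixed budgets over a number of fields, and the larger force takes each field. The General Lotto game \cite{hart} imposes the budgets only in expectation. This relaxation is widely used in place of the original game \cite{survey}, with good reason. On $n\geq3$ equally valuable fields, the two games have exactly the same value as soon as the smaller budget is at least $2/n$ times the larger \cite{roberson}.

Brethouwer, van Ginkel and Lindelauf \cite{bgl} added scouts to the General Lotto game. With probability $u$, Blue sees Red's allocation before choosing his own. They solved the game on one field, and bounded the value of a multistage game in which a Lotto game is played on every field.

We ask whether this game is still a faithful relaxation. \emph{Is General Lotto with scouts worth the same as Colonel Blotto with scouts?} Without scouts only marginal distributions matter, so the dependence between fields that a hard budget creates is harmless. With scouts it could hurt either player. Blue must pay for a random number of sightings out of a fixed purse. Red can no longer treat the fields independently, so what is seen on some fields is evidence about the others. We determine which effect prevails and how large it is.

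\subsubsection*{Relevant literature}
The closest work is \cite{bgl}, whose value is the leading term in our results. Threshold sensors are studied in \cite{fuchs} for a sequential Blotto game and in \cite{diaz} for a Lotto game on one field. Private information about the worth of the fields is studied in \cite{paarporn}. When nothing is observed, rescaled independent Lotto allocations give approximate Blotto equilibria \cite{vu}.

The idea that correlations can be exploited after partial observation appears in security games. Xu et al.\ \cite{xu} study it computationally and propose maximum-entropy sampling as a defence. Our strategy for Red is in that spirit. Alon et al.\ \cite{alon} bound the effect of leaked bits in general win--lose games. Terms of order $\sqrt n$ with Gaussian constants are known from repeated games with incomplete information \cite{mz}. We know of no earlier determination of the gap between Blotto and Lotto under partial observation.

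We use three classical ideas. The first is Skorokhod's decomposition of a distribution into two-point distributions \cite{skorokhod}, whose extremal property is related to the shadows of \cite{bj}. The second is the analysis of independent variables conditioned on their sum, as in \cite{df}. The third is Le Cam's contiguity \cite{lecam}. We prove the versions that we need.

\subsubsection*{Main contributions and results}
Fix budgets $B,R>0$ per field and $0<u<1$, and let $V$ be the value found in \cite{bgl}. For $B/R\le u$, we show that the Blotto value lies between $nV-O(n^{1/3})$ and $nV$. For $B/R>u$, it exceeds $nV$ by order $\sqrt n$.

In the second case, suppose that Red deploys her whole budget and that a field holds at most $K_n$ of her resources, where $K_n$ stays above the range of her Lotto strategy. We give an explicit $c>0$ such that the value is $nV+c\sqrt n+o(\sqrt n)$ if and only if $K_n=o(\sqrt n)$. For equal budgets this expansion reads
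\[
\frac{1+u}{2}\,n+\frac18\sqrt{\frac{3u(1-u)}{\pi}}\,\sqrt n+o(\sqrt n).
\]
Without a cap, we show that the coefficient of $\sqrt n$ stays strictly between $0$ and $c$. We do not determine it.

\subsubsection*{Overview of the paper}
Section~\ref{sec:model} defines the games. Section~\ref{sec:main} contains the strategies and proofs, and ends with the main theorem. Section~\ref{sec:measure} expresses Blue's gain in resources. Section~\ref{sec:interpretation} interprets the strategies, and Section~\ref{sec:discussion} discusses what remains open.

\section{Model, notation and assumptions}\label{sec:model}
Throughout, $B,R>0$ and $u\in(0,1)$ are fixed, and Blue wins ties. We write $\U[a,b]$ for the uniform distribution, $N$ for a standard normal variable and $\Phi$ for its distribution function.

\subsection{General Lotto with Scouts}
In the game $\GLS$ of \cite{bgl}, Red allocates a random amount with mean at most $R$ to a single field. The amount is revealed with probability $u$, and Blue may then match it (call) or allocate nothing (fold). Otherwise he allocates blindly. His overall expected allocation is at most $B$. Put
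\[
\Lambda=2\max\Big\{R,\frac{B-uR}{1-u}\Big\},\qquad q=\frac{2R}{\Lambda},\qquad p=\frac{2(B-uR)}{(1-u)\Lambda}.
\]

\begin{theorem}[Brethouwer, van Ginkel and Lindelauf]\label{thm:lotto}
The value of $\GLS$ is
\[
V=\begin{cases}B/R& B/R\le u,\\ \frac12(u+B/R)& u\le B/R\le1,\\ 1-\frac{(1-u)^2}{2(B/R-u)}& B/R\ge1.\end{cases}
\]
For $B/R>u$, it is optimal for Red to play $\U[0,\Lambda]$ with probability $q$ and $0$ otherwise. It is optimal for Blue to call whenever the field is revealed, and when it is not, to play $\U[0,\Lambda]$ with probability $p$ and $0$ otherwise.
\end{theorem}

\subsection{Colonel Blotto with Scouts}
The game $\CBS$ has $n$ fields and a \emph{capacity} $K_n\in(0,\infty]$. It is played as follows.
\begin{itemize}
\item[i)] Red chooses $x_1,\dots,x_n\in[0,K_n]$ with $\sum_i x_i=nR$.
\item[ii)] Independent Bernoulli$(u)$ variables $I_1,\dots,I_n$ are drawn, and Blue observes all pairs $(I_i,I_ix_i)$. Field $i$ is \emph{revealed} if $I_i=1$ and \emph{hidden} otherwise.
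\item[iii)] Blue chooses $y_1,\dots,y_n\ge0$ with $\sum_i y_i\le nB$. His payoff is $\#\{i:y_i\ge x_i\}$.
\end{itemize}
Both players may randomise. The choice $K_n=\infty$ gives the usual Blotto constraint. We always assume that
\[
\liminf_{n\to\infty}K_n>\Lambda,
\]
so that the capacity would have no effect in the Lotto game.

We write $W_n$ for either the lower or the upper value of $\CBS$. Every statement below holds for both, so we do not need them to coincide. For a pair of strategies with expected payoff $P$, the \emph{excess} is
\[
\Pi_n=\frac{P-nV}{\sqrt n}.
\]

\section{Colonel Blotto with Scouts: Many Fields}\label{sec:main}
We treat the cases $B/R\le u$ and $B/R>u$ separately. In each case we give strategies for both players and compare what they guarantee. Theorem~\ref{thm:main} collects the results.

\subsection{Case 1: $\CBS$ with $B/R\le u$}
Here Red can give away nothing by playing a constant. Blue only has to cope with the random cost of his calls.

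\begin{lemma}\label{lem:case1}
If $B/R\le u$, then $nV-O(n^{1/3})\le W_n\le nV$.
\end{lemma}
\begin{proof}
Choose units so that $R=1$. If Red puts $1$ on every field, Blue wins at most $nB=nV$ fields.

For the lower bound, first let $B=u$. Fix $x$ and rank the fields by $x_i$, breaking ties by index. Blue marks each revealed field independently with probability $n^{-2/3}$. Let $j$ be the fifteenth highest marked field. Blue calls all revealed fields ranked below $j$. He then sends $x_j$ to as many randomly chosen hidden fields as he can afford. If $j$ does not exist or the calls are unaffordable, he allocates nothing.

Let $r$ be the number of fields ranked above $j$, let $A$ be the number of revealed fields below $j$, and let $H$ be the number of hidden fields. Fields are marked independently with probability $un^{-2/3}$. So, except with probability $O(1/n)$, the field $j$ exists and $n^{3/5}\le r\le n^{3/4}$. Also $\E[r^2;\,j\text{ exists}]=O(n^{4/3})$.

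Given $j$, the indicators $I_i$ below $j$ are independent Bernoulli$(u)$ variables. Put
\[
\xi=\sum_{i\text{ below }j}(I_i-u)\,x_i/x_j,
\]
with $\xi=0$ if $x_j=0$. The fields below $j$ hold at most $n-rx_j$, so the calls leave Blue at least $x_j(ur-\xi)$. By Hoeffding's inequality, $|\xi|\le ur$ and $H\ge(1-u)n/2$, except with probability $O(1/n)$.

Outside these exceptional events, Blue can afford the calls and at least $ur-\xi-1$ hidden fields. He wins each of the latter with probability at least $1-r/H$. His conditional expected payoff is therefore at least
\[
A+ur-\xi-1-2r^2/H.
\]
Since $\E[A+ur-\xi\mid j]=u(n-1)$, his expected payoff is at least $un-O(n^{1/3})$.

If $B<u$, he keeps the cheapest fraction $B/u$ of the calls and a fraction $B/u$ of the blind allocations, rounding both numbers down.
\end{proof}

\subsection{Case 2: $\CBS$ with $B/R>u$}
Until Theorem~\ref{thm:main} we assume $B/R>u$ and choose units so that $\Lambda=1$. Then $p,q\in(0,1]$ and $\max\{p,q\}=1$. The distributions of Red and Blue in Theorem~\ref{thm:lotto} become
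\[
\mu=(1-q)\delta_0+q\,\U[0,1],\qquad \nu=(1-p)\delta_0+p\,\U[0,1].
\]
Their means are $R=q/2$ and $m:=p/2$. We have
\begin{equation}\label{eq:V}
B=uR+(1-u)m,\qquad V=u+(1-u)V_0,\qquad V_0:=1-q+qm=p(1-R).
\end{equation}
Let $\sigma^2=q/3-q^2/4$ be the variance of $\mu$, and put $\tau=\sqrt{u(1-u)}$ and $\gamma=\tau q/(2\sigma)$.

Blue will split $\nu$ into distributions with the same mean and different variances. For $t\in\R$ define the increasing family of intervals
\[
[a(t),b(t)]=\begin{cases}\big[m-\frac{\Phi(t)}{2p},\,m+\frac{\Phi(t)}{2p}\big]&\Phi(t)\le p^2,\\[3pt] \big[0,\sqrt{\Phi(t)}\big]&\Phi(t)\ge p^2.\end{cases}
\]
Let $\nu_t$ be the distribution on $\{a(t),b(t)\}$ with mean $m$. Its variance $v(t)=(m-a(t))(b(t)-m)$ is strictly increasing in $t$. The constant in our main result is
\begin{equation}\label{eq:c}
c=\gamma\,\E[Nv(N)]=\sqrt{\frac{3u(1-u)q}{4-3q}}\;\E[Nv(N)]>0 .
\end{equation}
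For $X\sim\mu$ and $0\le y\le1$, put
\[
Q(y)=\Cov(\1[X\le y],X)=-\tfrac q2(1-y)(1+y-q).
\]
Call a continuous function $G:[0,1]\to\R$ a \emph{tilt} if $G(0)=0$ and $\int_0^1G=0$.

\begin{lemma}\label{lem:dual}
We have $\E\,\nu_N=\nu$. Moreover, there are a tilt $G^*$ and continuous functions $A_0,A_1,S$ such that, for $t\in\R$ and $y\in[0,1]$,
\begin{equation}\label{eq:dual}
G^*(y)+\frac{\tau t}{\sigma}Q(y)=A_0(t)+A_1(t)(y-m)-\gamma S(t,y).
\end{equation}
Here $A_0,A_1=O(1+|t|)$ and $\E A_0(N)=c$. The function $S$ is nonnegative and vanishes exactly when $y\in\{a(t),b(t)\}$.
\end{lemma}
\begin{proof}
The variable $s=\Phi(N)$ is uniform on $(0,1)$. The range $s\le p^2$ puts weight $\frac12$ at each of $m\pm s/(2p)$, which gives density $p$ on $(0,p)$. The range $s>p^2$ puts weight $m/b$ at $b=\sqrt s$, which gives density $(m/b)\cdot2b=p$ on $(p,1)$. The remaining mass is at $0$. Hence $\E\,\nu_N=\nu$.

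Let $P_z(y)=(y-a(z))(y-b(z))$ and
\[
S(t,y)=\int_t^\infty P_z(y)_+\,dz+\int_{-\infty}^tP_z(y)_-\,dz .
\]
The integrands are at most $a(z)+1-b(z)$ and $(b(z)-a(z))^2$, respectively, so $S$ is finite and continuous. If $y\in\{a(t),b(t)\}$, both integrands vanish because the intervals are nested. Otherwise $P_t(y)\ne0$, and $S(t,y)>0$ by continuity in $z$.

Since $P_z(y)=(y-m)^2+(2m-a(z)-b(z))(y-m)-v(z)$, the difference
\[
S(0,y)-S(t,y)=\int_0^tP_z(y)\,dz
\]
equals $t(y-m)^2$ plus an affine function of $y$ with coefficients $O(|t|)$. Also, $(\tau/\sigma)Q(y)$ equals $\gamma(y-m)^2$ plus an affine function. Thus \eqref{eq:dual} holds for
\[
G^*(y)=\gamma S(0,0)-\gamma S(0,y)+\beta y,
\]
where we choose $\beta$ so that $\int_0^1G^*=0$. Finally, integrate \eqref{eq:dual} against $\nu_t$, set $t=N$ and take expectations. This gives $\E A_0(N)=\int G^*d\nu+\gamma\E[Nv(N)]=c$.
\end{proof}

\subsection{Upper bound on the game value}
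Fix a tilt $G$ and $h\ge0$. Let $G_n$ be the piecewise linear interpolation of $G$ on $\lceil n^{1/4}\rceil$ equal intervals, extended as a constant beyond $1$. Define
\[
F_n(y)=\min\Big\{1,\ (1-q)\min\{ny,1\}+qy+\frac{G_n(y)}{(1-u)\sqrt n}\Big\},\qquad y\ge0 .
\]
For large $n$ this is a distribution function. Its support is an interval $[0,1+O(n^{-1/2})]$, on which its density lies between $q/2$ and $2n$. Its mean is $R_n=R+o(n^{-1/2})$.

Red's strategy $\rho_n(G,h)$ puts $h\sqrt n$ on field $n$. The other fields, which we call \emph{ordinary}, receive independent draws $X_1,\dots,X_{n-1}$ from $F_n$, conditioned on their sum being $nR-h\sqrt n$.

Call a Blue strategy \emph{tidy} if it ignores field $n$, calls or folds on every revealed ordinary field, and spends the whole remainder on the hidden ordinary fields (if there are any). Every strategy can be made tidy at a cost of at most one field, whatever Red does.

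Let $H$ be the number of hidden ordinary fields, and let $\pi_n$ be the empirical distribution of $\min\{y_i,1\}$ over these fields. Put
\[
\mathcal O=(I_i,I_iX_i)_{i<n},\qquad T=\frac1{\sigma\tau\sqrt n}\sum_{i<n}I_i(R-X_i).
\]

\begin{lemma}\label{lem:red}
Let Red play $\rho_n(G,h)$ against any sequence of tidy strategies.
\begin{itemize}
\item[(a)] $T$ converges in distribution to $N+uh/(\sigma\tau)$, and $\E T^2$ is bounded.
\item[(b)] With $\Psi(t,y)=G(y)+(\tau t/\sigma-h/\sigma^2)Q(y)$, we have
\[
\Pi_n\le uqh+\E\int\Psi(T,y)\,d\pi_n(y)+o(1).
\]
\item[(c)] Along any subsequence on which $\Pi_n\ge0$, the mean of $\pi_n$ tends to $m$ in probability.
\item[(d)] Let $\chi$ be a Lipschitz tilt with compact support in $(0,1)$. Consider events determined by $\mathcal O$ and Blue's own randomisation. If their probabilities tend to $0$ under $\rho_n(G,0)$, then they also tend to $0$ under $\rho_n(G+\chi,h)$.
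\end{itemize}
\end{lemma}
\begin{proof}
We may assume $|H-(1-u)n|\le n^{2/3}$, since the complement has probability smaller than any power of $n$. Let $f_k$ be the density of $\sum_{i\le k}(\xi_i-R_n)$ for independent $\xi_i\sim F_n$. Let $\eta$ be the centred normal density with variance $\sigma^2$.

\medskip\noindent
\textbf{Claim 1: local limits.} \emph{Let $k$ be of order $n$, and write $z=s/\sqrt k$. Uniformly in $s\in\R$ and in functions $|\psi|\le1$ with $\E\psi(\xi_1)=0$,}
\begin{align}
\sqrt k\,f_k(s)&=\eta(z)+o(1),\label{eq:llt}\\
k\,f_k(s)\,\E\Big[\psi(\xi_1)\,\Big|\,\sum_{i\le k}(\xi_i-R_n)=s\Big]&=\Cov(\psi(\xi_1),\xi_1)\,\frac{z}{\sigma^2}\,\eta(z)+o(1).\label{eq:llt2}
\end{align}

Let $\varphi_n$ be the characteristic function of $\xi_1-R_n$. The lower bound on the density gives $|\varphi_n(t)|\le\exp(-\delta\min\{t^2,1\})$ for a fixed $\delta>0$. The upper bound and Plancherel's identity give $\int|\varphi_n|^2=O(n)$. By Fourier inversion, the two left-hand sides equal
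\[
\frac{\sqrt k}{2\pi}\int e^{-its}\varphi_n(t)^k\,dt,\qquad
\frac{k}{2\pi}\int e^{-its}\,\E\big[\psi(\xi_1)e^{it(\xi_1-R_n)}\big]\varphi_n(t)^{k-1}dt .
\]
The range $|t|>1$ contributes an exponentially small amount. The inner expectation is $it\Cov(\psi(\xi_1),\xi_1)+O(t^2)$, uniformly in $\psi$. Substitute $t=r/\sqrt k$ and use $\varphi_n(r/\sqrt k)^k\to e^{-\sigma^2r^2/2}$. Dominated convergence proves the claim.

\medskip\noindent
\textbf{Claim 2: statements (a) and (d) hold.}

Red conditions the centred sum to equal $s_0=nR-h\sqrt n-(n-1)R_n=O(\sqrt n)$. Leave out $k$ of the ordinary coordinates. Relative to independent draws, the remaining ones have density
\begin{equation}\label{eq:ratio}
f_k\Big(s_0-\sum_{i\text{ remaining}}(X_i-R_n)\Big)\Big/f_{n-1}(s_0).
\end{equation}
By \eqref{eq:llt}, this is bounded when $k$ is of order $n$. Applying this to each half of the coordinates shows that the empirical distribution of the $X_i$ tends to $\mu$ in probability. Now
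\[
\sigma\tau\sqrt n\,T=u(h\sqrt n-R)-\sum_{i<n}(I_i-u)(X_i-R),
\]
and the $X_i$ are bounded. So (a) follows from the central limit theorem, conditionally on the $X_i$.

For (d), take $k=H$ in \eqref{eq:ratio}. Under independent draws from $F_n$, the argument of $f_H$ is $O(\sqrt n)$ in probability, so \eqref{eq:ratio} is bounded away from $0$ in probability. Hence events that are negligible under $\rho_n(G,0)$ are negligible under independent draws with tilt $G$.

Adding $\chi$ preserves the support of $F_n$ and multiplies its density by $1+O(n^{-1/2})$. The likelihood ratio of the two product measures therefore has second moment $(1+O(1/n))^{n-1}=O(1)$. By Cauchy--Schwarz, the events are negligible under independent draws with tilt $G+\chi$. They remain negligible under $\rho_n(G+\chi,h)$ because the corresponding ratio \eqref{eq:ratio} is bounded.

\medskip\noindent
\textbf{Claim 3: Blue's posterior.} \emph{Let $\bar y=1+O(n^{-1/2})$ be an upper bound for the support of $F_n$, with $\bar y\ge1$. Let $\widehat F$ be the distribution function of a hidden ordinary $X_i$ given $\mathcal O$. There are variables $\epsilon_n\ge0$ with $\E\epsilon_n\to0$ such that, for all $y\ge0$,}
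\begin{equation}\label{eq:post}
\widehat F(y)\le1-q+q\min\{y,\bar y\}+\frac{\Psi(T,\min\{y,1\})+\epsilon_n}{(1-u)\sqrt n}.
\end{equation}

Given $\mathcal O$, the hidden coordinates are independent draws from $F_n$ conditioned on their centred sum. That sum is $s=(\sigma\tau T-h+o(1))\sqrt n$. Put $Q_n(y)=\Cov(\1[\xi_1\le y],\xi_1)$. Claim 1 with $\psi=\1[\,\cdot\le y]-F_n(y)$ gives
\[
f_H(s)\,\sup_y\Big|\widehat F(y)-F_n(y)-\frac{s\,Q_n(y)}{H\sigma^2}\Big|\le o(1/n)\big(1+|s|/\sqrt n\big).
\]
Given $H$, the sum $s$ has density $f_H(s)f_{n-1-H}(s_0-s)/f_{n-1}(s_0)$. We have $1/f_{n-1}(s_0)=O(\sqrt n)$ and $\int|s|f_{n-1-H}(s_0-s)\,ds=O(\sqrt n)$. So the supremum has expectation $o(n^{-1/2})$.

Uniformly for $y\ge1/n$, we have $Q_n(y)\to Q(\min\{y,1\})$ and $G_n(y)\to G(\min\{y,1\})$. This proves \eqref{eq:post} on $[1/n,\bar y]$. For smaller $y$ use $\widehat F(y)\le\widehat F(1/n)$, and for larger $y$ use $\widehat F(y)=\widehat F(\bar y)$.

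\medskip\noindent
\textbf{Claim 4: statements (b) and (c) hold.}

All sums here run over ordinary fields. Tidiness gives $\sum_{\rm hidden}y_i=nB-\sum_{\rm called}X_i$. Consequently
\[
\#\{\text{called}\}+\sum_{\rm hidden}\big(1-q+q\min\{y_i,\bar y\}\big)\le qnB+(1-q)H+\sum_{\rm revealed}(1-qX_i)_+-\Omega,
\]
where
\[
\Omega=\sum_{\rm folded}(1-qX_i)_++q\sum_{\rm hidden}(y_i-\bar y)_+\ \ge0 .
\]
By the convergence of the empirical distribution,
\[
\E\sum_i(qX_i-1)_+\le(\bar y-1)\,\E\#\{i:X_i>1\}=o(\sqrt n).
\]
Using \eqref{eq:V}, the right-hand side of the first inequality thus has expectation $nV+uqh\sqrt n-\E\Omega+o(\sqrt n)$. Summing \eqref{eq:post} over the hidden fields now gives (b), with an additional term $-\E\Omega/\sqrt n$ on the right.

If $\Pi_n\ge0$, it follows that $\E\Omega=O(\sqrt n)$. A folded field with $X_i\le1-\delta$ contributes at least $\delta$ to $\Omega$, and the fraction of fields with $X_i>1-\delta$ tends to $q\delta$. So the fraction of folded fields tends to $0$ in probability. Hence, in probability,
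\[
\frac1n\sum_{\rm called}X_i\to uR,\qquad \frac1n\sum_{\rm hidden}\min\{y_i,1\}\to B-uR=(1-u)m .
\]
This proves (c).
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Against $\rho_n(G^*,0)$, every sequence of Blue strategies has $\limsup\Pi_n\le c$. If tidy strategies achieve $\Pi_n\to c$ along a subsequence, then along it
\begin{equation}\label{eq:forced}
\int\chi\,d\pi_n-\int\chi\,d\nu_T\to0\quad\text{in probability}
\end{equation}
for every continuous $\chi:[0,1]\to\R$.
\end{lemma}
\begin{proof}
We may assume that the strategies are tidy and that $\Pi_n\ge0$. Insert \eqref{eq:dual} into Lemma~\ref{lem:red}(b). By (a) and (c), we have $\E A_0(T)\to c$, and the term with $A_1$ tends to $0$. Therefore
\[
\Pi_n\le c-\gamma\,\E\int S(T,y)\,d\pi_n(y)+o(1).
\]
This proves the bound. If $\Pi_n\to c$, then
\[
\int S(T,y)\,d\pi_n(y)+\Big|\int y\,d\pi_n(y)-m\Big|\to0\quad\text{in probability}.
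\]
As a function of $(T,\pi_n)$, this expression is continuous and vanishes only when $\pi_n=\nu_T$. Since $T$ is tight and the set of distributions on $[0,1]$ is compact, \eqref{eq:forced} follows.
\end{proof}

\subsection{Lower bound on the game value}
Lemma~\ref{lem:upper} suggests that Blue should play $\nu_T$ on the hidden fields. By itself this is unsafe, because Red can change the distribution of $T$. We therefore let Blue check this plan against what he has seen.

The strategy has parameters $M\ge1$ and $\varepsilon\in(0,1]$, an integer $L\ge2$, and truncation levels $1\le\ell_n=o(\sqrt n)$. Split $\R$ into intervals $Z_1,\dots,Z_L$ with $\p(N\in Z_j)=1/L$, and put $\nu^j=\E[\nu_N\mid N\in Z_j]$. These distributions have mean $m$ and average to $\nu$. Let $\mathcal P$ be the set of distributions on $[0,2]$ with mean $m$, and put $k=1+2u/((1-u)p)$.

In this subsection all $n$ fields are treated alike, and $H$ counts the hidden ones. Let $F$, $F_{\rm rev}$ and $F_{\rm hid}$ be the empirical distribution functions of Red's allocations on all fields, on the revealed fields and on the hidden fields. Blue proceeds as follows.
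\begin{itemize}
\item[i)] He calls every revealed field with $x_i\le k$.
\item[ii)] He computes $T=(\sigma\tau\sqrt n)^{-1}\sum_iI_i(R-\tilde x_i)$, where $\tilde x_i=\min\{x_i,\ell_n\}$. If $T\in Z_j$, his default plan is $\pi^0=\nu+\varepsilon(\nu^j-\nu)$.
\item[iii)] He finds $\pi^1\in\mathcal P$ maximising $\int F_{\rm rev}\,d\pi^1$. If $\int F_{\rm rev}\,d(\pi^1-\pi^0)>M/\sqrt n$, he takes $\pi=\pi^1$. Otherwise he takes $\pi=\pi^0$.
\item[iv)] He adjusts $\pi$ to the balance $D=nB-\sum_{\rm called}x_i-Hm$. If $D\ge0$, a draw $Y\sim\pi$ is replaced by $\max\{Y,1\}$ with probability
\[
\alpha=\min\Big\{1,\ \frac{D}{H\int(1-y)_+\,d\pi}\Big\}.
\]
If $D<0$, it is replaced by $m/2$ with probability $\alpha=2|D|/(Hm)$. The resulting distribution $\pi'$ has mean at most $m+D/H$.
\item[v)] He places $0$ and the quantiles of $\pi'$ at levels $1/H,\dots,(H-1)/H$ on the hidden fields, in uniformly random order.
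\end{itemize}
If $H\in\{0,n\}$ or $\alpha>1$, he allocates nothing. Otherwise, since quantile functions are monotone, step v) respects the budget and wins at least $H\int F_{\rm hid}\,d\pi'-1$ hidden fields in expectation.

\begin{lemma}[Lower bound]\label{lem:lower}
We always have $\liminf\,(W_n-nV)/\sqrt n>0$. If $K_n=o(\sqrt n)$, this lower limit is at least $c$.
\end{lemma}
\begin{proof}
Fix an allocation $x$ of Red. Constants $C,C_1$ depend only on $B,R,u$, and constants $C_L$ may also depend on $L$. Define
\[
w=\frac1{\sqrt n}\Big(nR-\sum_i\min\{x_i,1\}\Big),\qquad g=\sqrt n\Big(\max_{\lambda\in\mathcal P}\int F\,d\lambda-V_0\Big).
\]
Thus $w$ measures what Red wastes, and $g$ measures how exploitable she is. We have
\begin{equation}\label{eq:base}
\sum_i(x_i-1)_+\le w\sqrt n,\qquad \int F\,d\nu\ge\frac pn\sum_i(1-x_i)_+=V_0+\frac{pw}{\sqrt n}.
\end{equation}
In particular $g\ge pw\ge0$. Put $c_0=(1-u)p/2$. At most $w\sqrt n/(k-1)$ fields exceed $k$, so the expected number of calls is at least $un-c_0w\sqrt n$.

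By \eqref{eq:V},
\[
D=\sum_i(I_i-u)\big(m-x_i\1[x_i\le k]\big)+u\Big(nR-\sum_ix_i\1[x_i\le k]\Big).
\]
Hence $0\le\E D\le Cw\sqrt n$ and $\operatorname{Var}D\le Cn$. By Hoeffding's inequality, the event on which Blue allocates nothing has exponentially small probability, and we ignore it.

Put $\Delta=\sqrt n\,(\|F_{\rm rev}-F\|_\infty+\|F_{\rm hid}-F\|_\infty)$. Outside an event of exponentially small probability,
\[
\Delta\le Cn^{-1/2}\sup_y\Big|\sum_i(I_i-u)\1[x_i\le y]\Big|.
\]
Sorting the $x_i$ and applying Doob's inequality gives $\E\Delta^4\le C$.

\medskip\noindent
\textbf{Claim 1: there is a $C_1$ such that $g>C_1M$ implies $\Pi_n\ge c$.}

Step iii) ensures $\int F_{\rm hid}\,d\pi\ge V_0+(g-M-2\Delta)/\sqrt n$. Step iv) loses nothing if $D\ge0$, and at most $2|D|/m$ fields if $D<0$. Since $c_0w\le(1-u)g/2$, we get
\[
\Pi_n\ge(1-u)(g/2-M)-C,
\]
which proves the claim.

\medskip
It remains to consider sequences of allocations with $g\le C_1M$. After passing to a subsequence, we may assume that $w\to w_\infty$, that $F$ converges weakly, and that $\E T\to s$. Here $0\le s\le uw_\infty/(\sigma\tau)$.

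\medskip\noindent
\textbf{Claim 2: the weak limit of $F$ is $\mu$.}

Since $w$ is bounded, the limit is supported on $[0,1]$ and has mean $R$. Let $F_-$ be its left-continuous distribution function. For every $\lambda\in\mathcal P$, Fatou's lemma gives
\[
\int F_-\,d\lambda\le\liminf\int F\,d\lambda\le V_0 .
\]
Moreover $\int F_-\,d\nu=p(1-R)=V_0$. So the concave envelope of $F_-$ on $[0,2]$ equals $V_0$ at $m$. A supporting line at $m$ lies above $F_-$ and agrees with it $\nu$-almost everywhere, hence on $(0,1)$. Since $F_-=1$ on $(1,2]$, the line passes through $(1,1)$. By \eqref{eq:V} it is $1-q+qy$.

\medskip\noindent
\textbf{Claim 3: step iv) costs at most $o(\sqrt n)$ fields in expectation.}

By Claim 2, there are bounded variables $\delta_n\ge0$, tending to $0$ in probability, such that
\[
F_{\rm hid}(y)\le1-q+qy+\delta_n\ \ (y\ge0),\qquad F_{\rm hid}(y)\ge1-q+qy-\delta_n\ \ (y\in\{m/2,1\}).
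\]
For either sign of $D$, provided $\alpha<1$, this gives
\[
H\int F_{\rm hid}\,d(\pi'-\pi)\ge qD-C\delta_n|D| .
\]
We have $\E D\ge0$ and $\E D^2=O(n)$, and therefore $\p(\alpha\ge1)=O(1/n)$. The claim follows by Cauchy--Schwarz.

\medskip\noindent
\textbf{Claim 4: the gain from the default plan.} \emph{Let $J$ be the index with $T\in Z_J$, and let $v_j$ be the variance of $\nu^j$. Put}
\[
\Gamma_n=n^{-1/2}\,\E\Big[H\int F_{\rm hid}\,d(\nu^J-\nu)\Big],\qquad c_L=\gamma\sum_jv_j\,\E\big[N\1[N\in Z_j]\big].
\]
\emph{Then $\liminf\Gamma_n\ge c_L-C_LMs$.}

Put $\kappa_j(x)=(\nu^j-\nu)([x,\infty))$ and
\[
d_j=\sqrt n\int F\,d(\nu^j-\nu),\qquad U_j=n^{-1/2}\sum_i(I_i-u)\kappa_j(x_i).
\]
Since $H\int F_{\rm hid}\,d(\nu^j-\nu)=\sum_i(1-I_i)\kappa_j(x_i)$, we have
\begin{equation}\label{eq:Gamma}
\Gamma_n=(1-u)\sum_jd_j\,\p(T\in Z_j)-\sum_j\E\big[U_j\1[T\in Z_j]\big].
\end{equation}

We apply the Lindeberg central limit theorem to $(T,U_j)$. The summands are uniformly small because $\ell_n=o(\sqrt n)$. By \eqref{eq:base},
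\[
\frac1n\sum_i\tilde x_i^2\,\1[x_i>2]\le\frac{2\ell_nw}{\sqrt n}\to0,
\]
so Claim 2 gives $\operatorname{Var}T\to1$. Since $\nu^j\le L\nu$, the function $\kappa_j$ can be discontinuous only at $0$, and only if $p<1$. In that case $\mu$ has no atom. Let $\bar v$ be the variance of $\nu$. Using $\kappa_j(0)=0$, $\int_0^1\kappa_j=0$ and $\int_0^1x\kappa_j(x)\,dx=(v_j-\bar v)/2$, we find
\[
\Cov(T,U_j)\to\frac\tau\sigma\int(R-x)\kappa_j(x)\,d\mu(x)=-\gamma(v_j-\bar v).
\]
The $U_j$ are bounded in $L^2$. Hence
\[
-\sum_j\E\big[U_j\1[T\in Z_j]\big]\to\gamma\sum_j(v_j-\bar v)\,\E\big[N\1[N+s\in Z_j]\big]\ge c_L-C_Ls .
\]
For the first sum in \eqref{eq:Gamma}, note that $d_j\le g$ by \eqref{eq:base}, and that $\sum_jd_j=0$. Thus $|d_j|\le LC_1M$. Also $\p(T\in Z_j)\to\p(N+s\in Z_j)$, which is within $s$ of $1/L$. So the lower limit of the first sum is at least $-C_LMs$. This proves the claim.

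\medskip
We now add up the contributions. By \eqref{eq:base}, the calls together with the plan $\nu$ yield at least $nV+c_0w\sqrt n$. Replacing $\nu$ by $\pi^0$ adds $\varepsilon\Gamma_n\sqrt n$. When Blue switches in step iii), we have $\int F_{\rm hid}\,d(\pi^1-\pi^0)\ge(M-2\Delta)/\sqrt n$. Switching therefore costs at most $\sqrt n\,\E(2\Delta-M)_+\le CM^{-3}\sqrt n$ in expectation. By Claims 3 and 4,
\begin{equation}\label{eq:final}
\liminf\Pi_n\ge c_0w_\infty+\varepsilon(c_L-C_LMs)-CM^{-3}.
\end{equation}
Since $v$ is bounded, continuous and strictly increasing, we have $c_L>0$ for $L\geq 2$, and $c_L\to c$ as $L\to\infty$.

If $K_n=o(\sqrt n)$, take $\ell_n=K_n$ and $\varepsilon=1$. Then $\tilde x=x$, so $s=0$. By Claim 1 and \eqref{eq:final}, Blue guarantees $\min\{c,\,c_L-CM^{-3}\}$ in the limit. Now let $L,M\to\infty$.

In general, take $\ell_n=1$, $L=2$ and $\varepsilon=c'/M$, where $c'=\min\{1,c_0\sigma\tau/(uC_L)\}$. Then $\varepsilon C_LMs\le c_0w_\infty$. So the right-hand side of \eqref{eq:final} is at least $c'c_L/M-CM^{-3}$, which is positive for large $M$.
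\end{proof}

\subsection{Large capacities}
To reach $c$, Blue must trust the statistic $T$, as \eqref{eq:forced} shows. If Red can hide order $\sqrt n$ resources on one field, she can mislead him.

\begin{lemma}\label{lem:dump}
Let $h>0$. Along any subsequence on which $K_n\ge h\sqrt n$, we have $\limsup\,(W_n-nV)/\sqrt n<c$.
\end{lemma}
\begin{proof}
Put $s=uh/(\sigma\tau)$, and choose $t_0$ with $(1-u)p\,e^{st_0-s^2/2}\ge3$. Take nonnegative Lipschitz functions $\chi_1,\chi_2$, each with integral $1$. We require that $\chi_1$ has compact support in $(b(t_0),1)$, that $\chi_2$ has compact support in $(0,1)$, and that $\chi_2\le2$. Since $\int\chi_1\,d\nu_t=0$ for $t\le t_0$, Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:shift}
\E\int\chi_1\,d\nu_{N+s}=\E\Big[e^{sN-s^2/2}\int\chi_1\,d\nu_N\Big]\ge p\,e^{st_0-s^2/2}\ge\frac3{1-u}.
\end{equation}
Set
\[
M=uqh+\|G^*\|_\infty+\Big(\frac\tau\sigma\,\E|N+s|+\frac h{\sigma^2}\Big)\|Q\|_\infty .
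\]
Consider the strategies $\rho_n=\rho_n(G^*,0)$ and $\rho_n'=\rho_n(G^*+M(\chi_2-\chi_1),h)$. Both respect the capacity for large $n$ in the subsequence. Write $\Pi_n$ and $\Pi_n'$ for the excess of a Blue strategy against them. By Lemmas~\ref{lem:upper} and~\ref{lem:red}(b), $\Pi_n\le c+o(1)$ and $\Pi_n'\le O(1)$, uniformly over Blue's strategies.

Suppose that the lemma fails for the upper value. Pass to a further subsequence, and choose positive $\delta_n\to0$ such that the upper value exceeds $nV+(c-\delta_n)\sqrt n+1$ and every Blue strategy has $\Pi_n\le c+\delta_n$. Let Red play $\rho'_n$ with probability $\sqrt{\delta_n}$ and $\rho_n$ otherwise. Blue then has a tidy reply with
\[
(1-\sqrt{\delta_n})\,\Pi_n+\sqrt{\delta_n}\,\Pi_n'\ge c-\delta_n .
\]
The two upper bounds now force $\Pi_n\to c$ and $\Pi_n'\ge c-2\sqrt{\delta_n}$.

Since $\Pi_n\to c$, the convergence \eqref{eq:forced} holds for $\chi_1$ under $\rho_n$. The event $I_n=0$ has probability $1-u$ and is independent of $\mathcal O$. On this event, Blue's allocation depends only on $\mathcal O$ and his own randomisation. By Lemma~\ref{lem:red}(d), \eqref{eq:forced} therefore also holds under $\rho_n'$, given $I_n=0$. With Lemma~\ref{lem:red}(a) and \eqref{eq:shift}, this shows that under $\rho_n'$,
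\[
\limsup\E\int(\chi_2-\chi_1)\,d\pi_n\le2-3=-1 .
\]
Lemma~\ref{lem:red}(b) and the choice of $M$ now give $\limsup\Pi_n'\le M-M=0$. This contradicts $\Pi_n'\ge c-o(1)$.
\end{proof}

\subsection{Asymptotic value of $\CBS$}
Lemmas~\ref{lem:case1}, \ref{lem:upper}, \ref{lem:lower} and~\ref{lem:dump} together prove the main result.

\begin{theorem}\label{thm:main}
Fix $B,R>0$ and $0<u<1$, and suppose that $\liminf K_n>\Lambda$. Let $W_n$ be the lower or the upper value of $\CBS$, let $V$ be the value of $\GLS$, and for $B/R>u$ let $c$ be given by \eqref{eq:c}.
\begin{itemize}
\item[(i)] If $B/R\le u$, then $nV-O(n^{1/3})\le W_n\le nV$.
\item[(ii)] If $B/R>u$, then
\[
0<\liminf_{n\to\infty}\frac{W_n-nV}{\sqrt n}\le\limsup_{n\to\infty}\frac{W_n-nV}{\sqrt n}\le c .
\]
The last inequality is strict if $\liminf K_n/\sqrt n>0$, and in particular if $K_n=\infty$.
\item[(iii)] If $B/R>u$, then $W_n=nV+c\sqrt n+o(\sqrt n)$ if and only if $K_n=o(\sqrt n)$.
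\end{itemize}
\end{theorem}

\begin{remark}[Comparison with known results]
In all cases $W_n/n\to V$. So the game of \cite{bgl} is the many-field limit of a game with hard budgets. The constant $c$ tends to $0$ as $u\to0$, in line with the exact equality of values without scouts \cite{roberson}.
\end{remark}

\begin{remark}[Unused resources]\label{rem:unused}
Suppose that $B/R>u$ and that Red only needs to satisfy $\sum_ix_i\le nR$. Then (ii) holds, with its last inequality strict, for every capacity allowed in the theorem. Indeed, the proof of Lemma~\ref{lem:lower} with $\ell_n=1$ uses only this inequality. In Lemma~\ref{lem:dump}, Red can leave $h\sqrt n$ unused instead of placing it on field $n$.
\end{remark}

\section{Measuring inference versus strength}\label{sec:measure}
For $B\ge R$ the constant has a closed form. In this range $p=1$ and $v(t)=\Phi(t)^2/4$. Gaussian integration by parts and symmetry give
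\[
\E[N\Phi(N)^2]=2\,\E[\Phi(N)\Phi'(N)]=\E\,\Phi'(N)=\frac1{2\sqrt\pi}.
\]
Therefore
\[
c=\frac18\sqrt{\frac{3u(1-u)\,q}{\pi(4-3q)}},\qquad q=\frac{1-u}{B/R-u}.
\]
For example, $B=R$ and $u=\frac12$ give $c\approx0.061$.

For every $B/R>u$, Theorem~\ref{thm:lotto} gives $\partial V/\partial B=q/\Lambda$. At this exchange rate, a gain of $c\sqrt n$ fields corresponds to $c\Lambda\sqrt n/q$ additional resources for Blue.

\section{Interpretation}\label{sec:interpretation}
We describe the strategies for $B/R>u$ in words.

\subsubsection*{Blue changes his concentration}
Blue adds up the forces that he has seen. If they are lighter than expected, the hidden fields must be heavier, and their distribution function acquires a convex correction. He then abandons some hidden fields and attacks others in force. If the observed forces are heavier than expected, the correction is concave and he spreads evenly. To first order, he spends the same amount on the hidden fields in both situations.

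\subsubsection*{Red's correlations matter}
Without scouts, Red may meet her budget in any way that has the right marginals. For $B\le R$ she could pair the fields and play $(X,2R-X)$ on each pair. With scouts, every revealed field would then give away its partner. When $K_n=o(\sqrt n)$, an optimal strategy up to $o(\sqrt n)$ is to take independent draws from a slightly tilted Lotto distribution and condition on their total.

\subsubsection*{Waste can pay}
In the Lotto game, an allocation above $\Lambda$ is pure waste. In the Blotto game, a very large force on a field that may go unseen makes Blue's count unreliable. Lemma~\ref{lem:dump} shows that an occasional sacrifice of order $\sqrt n$ resources, combined with a change of tilt, is worth more than it costs.

\section{Discussion}\label{sec:discussion}
With scouts, the General Lotto game gives the correct value per field in the limit. For $B/R>u$, however, it underestimates Blue's total by order $\sqrt n$.

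\subsection{Discussion of the model and results}
Blue's gain comes from knowing Red's total, and the exact constant $c$ requires that Red cannot conceal order $\sqrt n$ of it. Allowing her to conceal or discard resources lowers the constant but does not change the order (Theorem~\ref{thm:main} and Remark~\ref{rem:unused}). All our results assume equally valuable fields, independent detection and a common fixed detection probability.

\subsection{Future work}
For $K_n=\infty$ and $B/R>u$, we have not shown that $(W_n-nV)/\sqrt n$ converges. Finding its limit would require the optimal joint distribution of Red's waste and tilt. We also do not know the true order of the error in Theorem~\ref{thm:main}(i). Finally, with unequal detection probabilities, as in the multistage game of \cite{bgl}, Red could choose which fields absorb the dependence forced by her budget.

\begin{thebibliography}{99}
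\bibitem{alon} N.~Alon, Y.~Emek, M.~Feldman and M.~Tennenholtz. Adversarial leakage in games. \emph{SIAM J. Discrete Math.} 27 (2013), 363--385.
\bibitem{bj} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44 (2016), 42--106.
\bibitem{borel} \'E.~Borel. La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique. \emph{C. R. Acad. Sci. Paris} 173 (1921), 1304--1308.
\bibitem{bgl} J.-T.~Brethouwer, B.~van Ginkel and R.~Lindelauf. General Lotto games with scouts: information versus strength. arXiv:2404.05841 (2024).
\bibitem{df} P.~Diaconis and D.~Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1 (1988), 381--410.
\bibitem{diaz} G.~D\'iaz-Garc\'ia, K.~Paarporn and J.~R.~Marden. The value of compromising strategic intent in General Lotto games. arXiv:2410.01129 (2024).
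\bibitem{fuchs} Z.~E.~Fuchs and P.~P.~Khargonekar. A sequential Colonel Blotto game with a sensor network. \emph{American Control Conference} (2012), 1851--1857.
\bibitem{hart} S.~Hart. Discrete Colonel Blotto and General Lotto games. \emph{Int. J. Game Theory} 36 (2008), 441--460.
\bibitem{lecam} L.~Le Cam. Locally asymptotically normal families of distributions. \emph{Univ. California Publ. Statist.} 3 (1960), 37--98.
\bibitem{mz} J.-F.~Mertens and S.~Zamir. The normal distribution and repeated games. \emph{Int. J. Game Theory} 5 (1976), 187--197.
\bibitem{paarporn} K.~Paarporn, R.~Chandan, M.~Alizadeh and J.~R.~Marden. Characterizing the interplay between information and strength in Blotto games. arXiv:1909.03382 (2019).
\bibitem{survey} K.~Paarporn and J.~R.~Marden. Move over, Prisoner's Dilemma: Colonel Blotto has arrived. arXiv:2603.25979 (2026).
\bibitem{roberson} B.~Roberson. The Colonel Blotto game. \emph{Economic Theory} 29 (2006), 1--24.
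\bibitem{skorokhod} A.~V.~Skorokhod. \emph{Studies in the Theory of Random Processes}. Addison-Wesley, 1965.
\bibitem{vu} D.~Q.~Vu, P.~Loiseau and A.~Silva. Approximate equilibria in generalized Colonel Blotto and generalized Lottery Blotto games. arXiv:1910.06559 (2019).
\bibitem{xu} H.~Xu, A.~X.~Jiang, A.~Sinha, Z.~Rabinovich, S.~Dughmi and M.~Tambe. Security games with information leakage: modeling and computation. \emph{IJCAI} (2015); arXiv:1504.06058.
\end{thebibliography}

\end{document}
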